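# Bounds on the number of interacting criteria for entropy-based fuzzy measures on a finite scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many criteria can have a nonzero Shapley interaction index with a given criterion under the entropy-based fuzzy measure of Kojadinovic [11]. Suppose that the scale has a fixed number $m\ge3$ of grades, and that the given criterion belongs to no set of more than $\omega$ pairwise interacting criteria. We show that the maximum, over all numbers of criteria, is finite and equal to $\omega!\,e^{O(\omega)}$. If every profile has positive probability, it is only exponential in $\omega$, with a growth rate between $m-1$ and $m+1$.

*Key words:* Multicriteria decision making; Choquet integral; entropy; interaction index; conditional independence.

## 1 Introduction

Let $N=\{c_1,\dots,c_q\}$ be the criteria of a decision problem in which all partial scores lie on a scale $X=\{1,\dots,m\}$, $m\ge2$. In the unsupervised method of Kojadinovic [11], the profiles of the alternatives are treated as draws from a distribution $P$ on $X^N$. A coalition $S$ receives the weight
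$$\nu(S)=\frac{h(S)}{h(N)},$$
where $h(S)$ is the joint entropy of its members, and global scores are Choquet integrals with respect to $\nu$.

Since nobody has chosen these weights, they have to be interpreted afterwards. For this purpose, [11, Subsection 4.6] recommends the Shapley interaction indices [9,13]. We shall say that two criteria *interact*, or are *partners*, when their index is not zero.

**Example** *Students pass algebra (Al) and probability (Pr) independently, each with probability 1/2. In statistics (St), they obtain grade 1 if they fail algebra, grade 2 if they pass algebra only, and grade 3 if they pass both. The indices of the pairs {Al, St}, {Pr, St} and {Al, Pr} are $-1/2$, $-1/4$ and $0$. Thus statistics has two partners that do not interact with each other.*

A decision maker who specifies a fuzzy measure by hand may choose the interacting pairs freely. Do the data have the same freedom on a fixed scale? In particular, can a criterion have very many partners without belonging to a large group of pairwise interacting criteria?

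The closest earlier work is that of Geiger and Heckerman [7,8], whose relation of *mutual relevance* coincides with interaction in the above sense. They proved that it is transitive for strictly positive binary distributions and for regular Gaussian distributions. In those cases, all the partners of a criterion interact with each other. The same conclusion follows under total positivity from a result of Fallat et al. [5]. Geiger and Heckerman also showed that transitivity fails with a four-valued variable, and our example is a variant of theirs. We determine how much of their conclusion survives for arbitrary distributions on a finite scale.

Write $d(v)$ for the number of partners of a criterion $v$, and $\omega(v)$ for the largest size of a set of pairwise interacting criteria containing $v$. For $\omega\ge2$, we prove that
$$\omega(v)\le\omega\quad\Longrightarrow\quad d(v)\le(4^m\omega)^{\omega-1},$$
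whatever $P$ and $q$ may be. We also show that $d(v)\ge(\omega-2)!$ is possible with three grades. When every profile has positive probability, the upper bound drops to $2^{m-2}(\omega-1)(m+1)^{\omega-1}$, while $d(v)\ge(m-1)^{\omega-1}$ remains possible. Impossible profiles therefore change the answer from exponential to factorial. For $m,\omega\ge3$, we know of no earlier bound on $d(v)$ that is independent of $q$.

Section 2 translates interaction into conditional dependence. Section 3 contains the upper bounds, and Section 4 the constructions. In Section 5, we deduce that logarithmically many profiles suffice to estimate all global scores when $m$ and the numbers $\omega(v)$ are bounded and $h(N)$ is of order $q$.

## 2 The interaction graph

### 2.1 Möbius representation and interaction indices

As in [11], criteria are regarded as random variables, and we assume that $h(N)\ne0$. We call $P$ *positive* if every element of $X^N$ has positive probability. Entropies do not depend on the names of the grades, so any set of $m$ symbols may serve as the scale.

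The Möbius representation of $h$ is
$$a^h(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}h(T).$$
For distinct $v,w\in N$ and $T\subseteq N\setminus\{v,w\}$, the conditional mutual information is
$$I(v,w|T)=h(T\cup\{v\})+h(T\cup\{w\})-h(T\cup\{v,w\})-h(T).$$
It is non-negative, and it vanishes exactly when $v$ and $w$ are independent given $T$. The Shapley interaction index of the pair is
$$\mathcal I^\nu_{Sh}(\{v,w\})=-\frac1{h(N)}\sum_{T\subseteq N\setminus\{v,w\}}\frac{|T|!\,(q-|T|-2)!}{(q-1)!}\,I(v,w|T).\tag{1}$$

**Definition 1** *The interaction graph of $P$ has vertex set $N$, with an edge between $v$ and $w$ when $\mathcal I^\nu_{Sh}(\{v,w\})\ne0$. A clique is a set of pairwise interacting criteria.*

Thus $d(v)$ is the degree of $v$, and $\omega(v)$ is the size of a largest clique containing $v$.

### 2.2 Conditions and witnesses

**Definition 2** *A condition is a set $z$ of pairs $(u,x)\in N\times X$ in which no criterion occurs twice. Its domain, $\operatorname{dom}z$, is the set of criteria that occur. We identify $z$ with the event that $u=x$ for all $(u,x)\in z$, and call $z$ feasible if $P(z)>0$.*

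*For a feasible $z$ and $v\notin\operatorname{dom}z$, we denote by $D(v,z)$ the set of criteria outside $\operatorname{dom}z\cup\{v\}$ that are not independent of $v$ under $P(\cdot\,|z)$.*

By Eq. (1), $v$ and $w$ interact if and only if $w\in D(v,z)$ for some $z$. Equivalently, they do not interact if and only if
$$P(z\cup\{e,f\})\,P(z)=P(z\cup\{e\})\,P(z\cup\{f\})\tag{2}$$
for all pairs $e=(v,x)$, $f=(w,y)$ and all conditions $z$ whose domain avoids $v$ and $w$.

**Proposition 3** *If $a^h(S)\neq0$, then $S$ is a clique. If $v$ and $w$ interact, there is a feasible condition $z$ such that $w\in D(v,z)$ and $\operatorname{dom}z\cup\{v,w\}$ is a clique.*

**Proof.** Grouping the terms in the definition of $a^h$ four at a time gives
$$a^h(T\cup\{v,w\})=-\sum_{R\subseteq T}(-1)^{|T|-|R|}I(v,w|R).$$
Hence $a^h$ vanishes on every set that contains a non-interacting pair.

If $v$ and $w$ interact, take a minimal $T$ with $I(v,w|T)>0$. Then $a^h(T\cup\{v,w\})=-I(v,w|T)\ne0$, so $T\cup\{v,w\}$ is a clique. Some feasible condition with domain $T$ makes $v$ and $w$ dependent. □

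Such a condition will be called a *witness* for the partner $w$ of $v$. It has at most $\omega(v)-2$ elements.

## 3 Upper bounds on the number of partners

Only a few partners of $v$ can depend on $v$ under any one condition. We shall construct a random condition under which each partner does so with a probability that is not too small. Taking expectations then bounds $d(v)$, in the manner of Lubell's proof of Sperner's theorem [12].

### 3.1 Preliminaries

The first assertion below is the $m$-valued form of the classical weak transitivity of binary variables [4,14]. The second uses an elementary bound for nearly orthogonal vectors, a subject studied in [6].

**Lemma 4** *Let $z$ be feasible and $u\notin\operatorname{dom}z$. Then $D(u,z)$ contains at most $m-1$ pairwise non-interacting criteria, and*
$$|D(u,z)|\le2^{m-2}(\omega(u)-1).$$

**Proof.** Put $Q=P(\cdot\,|z)$. For each $w\in D(u,z)$, choose a grade $x_w$ such that
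$$f_w=Q(w=x_w\,|\,u)-Q(w=x_w)$$
is not almost surely zero. The $f_w$ lie in the Euclidean space of centered functions of $u$ under $Q$, whose dimension is at most $m-1$.

If $w$ and $w'$ do not interact, they are independent under $Q$, both unconditionally and given $u$. The law of total covariance then yields $E_Q[f_wf_{w'}]=0$. This proves the first assertion.

Now choose an orthonormal basis in which no $f_w$ has a zero coordinate, and group the vectors according to the signs of their coordinates, up to a global change of sign. There are at most $2^{m-2}$ groups. Two vectors in the same group are not orthogonal, so each group forms a clique together with $u$. □

### 3.2 Arbitrary distributions

When some profiles are impossible, a grade fixed at random may contradict a witness. We therefore build the condition one pair at a time, and use Lemma 4 at each step to count the dangerous choices.

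**Proposition 5** *Let $\omega\ge2$. For every distribution on $X^N$ and every criterion $v$ with $\omega(v)\le\omega$,*
$$d(v)\le(4^m\omega)^{\omega-1}.$$

**Proof.** Deleting criteria creates no interaction. By Proposition 3, deleting those that are neither $v$ nor partners of $v$ destroys no interaction involving $v$. We may thus assume that $v$ interacts with all other criteria, so that every clique has at most $\omega$ elements. Put
$$K=2^{m-2}(\omega-1),\qquad L=m(K+1).$$
By Lemma 4, every set $D(u,z)$ has at most $K$ elements.

Define a continuous-time Markov chain $(Z_t)$ on the feasible conditions, starting from $Z_0=\emptyset$. In state $Z$, call a pair $e=(u,x)$ *admissible* if $u\notin\operatorname{dom}Z\cup\{v\}$ and $Z\cup\{e\}$ is feasible. Each admissible pair is added at rate 1.

Fix a partner $w$ of $v$ and a witness $z$ for it, of size $s\le\omega-2$. Call a state $Z$ *good* if $Z\cup z$ is a feasible condition and $w\in D(v,Z\cup z)$. The initial state is good.

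Let $Z$ be good, put $Y=Z\cup z$, and list the elements of $z\setminus Z$ as $e_i=(u_i,x_i)$, $i=1,\dots,j$. Each $e_i$ is admissible, and adding it leads to a good state. We claim that at most
$$j(L-1)+(m+1)L\tag{3}$$
admissible pairs lead to a state that is not good.

To see this, write $Y_i=Z\cup\{e_1,\dots,e_i\}$, so that $Y_0=Z$ and $Y_j=Y$. Consider an admissible pair $e=(u,x)$ such that

(i) $u\notin\{u_i\}\cup D(u_i,Y_{i-1})$ for $i=1,\dots,j$;

(ii) $u\notin\{w\}\cup D(w,Y)$, and $u\notin D(v,Y\cup\{(w,y)\})$ for every $y$ such that $Y\cup\{(w,y)\}$ is feasible.

By (i), the law of $u$ is the same given $Y_i$ as given $Y_{i-1}$. Hence $P(e|Y)=P(e|Z)>0$, and $Y\cup\{e\}$ is feasible. By (ii), $u$ is independent of the pair $(v,w)$ given $Y$. Adding $e$ to $Y$ therefore leaves the joint law of $(v,w)$ unchanged, and $Z\cup\{e\}$ is good.

Apart from $e_1,\dots,e_j$, at most $j(m-1+mK)=j(L-1)$ pairs violate (i). At most $m+m(m+1)K\le(m+1)L$ pairs violate (ii). This proves the claim.

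Kill the chain when it first leaves the good states, and add further killing so that the total killing rate in each good state is exactly (3). This can only decrease the probability of being alive with $j=0$ at time $t$.

In the killed chain, $j$ decreases by one at rate $j$, and the killing rate depends on $j$ only. The process $j$ can thus be represented by independent exponential clocks. There are $s$ clocks of rate $L$. Each rings once, and then decreases $j$ with probability $1/L$ and kills the chain otherwise. One further clock, of rate $(m+1)L$, kills the chain.

If the chain is alive and $j=0$, then $Z_t$ is good and contains $z$. Consequently,
$$\Pr\big(w\in D(v,Z_t)\big)\ge e^{-(m+1)Lt}\left(\frac{1-e^{-Lt}}{L}\right)^{s}.$$
For $t=(\ln2)/L$, the right-hand side is at least $2^{-(m+1)}(2L)^{-(\omega-2)}$.

The original chain does not depend on $w$. Summing over the partners and using $|D(v,Z_t)|\le K\le L/m$, we obtain
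$$d(v)\le\frac{2^m}{m}(2L)^{\omega-1}\le\big(2^{m+1}(K+1)\big)^{\omega-1}\le(4^m\omega)^{\omega-1}.\qquad\square$$

### 3.3 Positive distributions

For a positive distribution, a uniformly random condition does better. We need a known analogue of the Schwartz–Zippel lemma (see [1]), whose proof we recall.

**Lemma 6** *Let $\Sigma$ and $W$ be finite sets. Suppose that $g:\Sigma^W\to\mathbb R$ is not identically zero and is a sum of functions of at most $r$ coordinates each. Then $g\ne0$ on a fraction at least $|\Sigma|^{-r}$ of $\Sigma^W$.*

**Proof.** We use induction on $|W|$, the cases $W=\emptyset$ and $r=0$ being clear. Consider the restrictions of $g$ obtained by fixing one given coordinate. If none of them is identically zero, apply the induction hypothesis to each.

Otherwise, some restriction is zero and another is not. The latter equals the difference of the two, so it is a sum of functions of at most $r-1$ coordinates. The induction hypothesis for this restriction alone gives the result. □

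**Proposition 7** *Let $P$ be positive, $\omega\ge2$ and $\omega(v)\le\omega$. Then $v$ has at most $(m-1)(m+1)^{\omega-2}$ pairwise non-interacting partners, and*
$$d(v)\le2^{m-2}(\omega-1)(m+1)^{\omega-1}.$$

**Proof.** As in Grimmett's proof of the Hammersley–Clifford theorem [10], we apply Möbius inversion to a logarithm. For every condition $z$, put
$$\psi(z)=\sum_{z'\subseteq z}(-1)^{|z|-|z'|}\ln P(z'),$$
so that $\ln P(z)=\sum_{z'\subseteq z}\psi(z')$. Grouping terms four at a time and using Eq. (2), we see that $\psi(z)=0$ unless $\operatorname{dom}z$ is a clique.

Let $w$ be a partner of $v$, and let $W\subseteq N\setminus\{v,w\}$ contain the domain of a witness for $w$. Identify the conditions whose domain is contained in $W$ with the points of $(X\cup\{*\})^W$, where $*$ means that no grade is prescribed. For $e=(v,x)$ and $f=(w,y)$, put
$$g(z)=\ln\frac{P(z\cup\{e,f\})\,P(z)}{P(z\cup\{e\})\,P(z\cup\{f\})}=\sum_{z'\subseteq z}\psi(z'\cup\{e,f\}).$$
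Only terms with $|z'|\le\omega-2$ can be nonzero, so $g$ is a sum of functions of at most $\omega-2$ coordinates. For suitable $x$ and $y$, it does not vanish at the witness. By Lemma 6, a uniformly random $z\in(X\cup\{*\})^W$ satisfies
$$\Pr\big(w\in D(v,z)\big)\ge(m+1)^{-(\omega-2)}.\tag{4}$$

Let $A$ be a set of pairwise non-interacting partners of $v$. The witnesses for its elements avoid $A$, so we may take $W=N\setminus(A\cup\{v\})$ for all of them. Summing (4) over $A$ and using Lemma 4 gives $|A|\le(m-1)(m+1)^{\omega-2}$.

For the second bound, draw $z$ uniformly from $(X\cup\{*\})^{N\setminus\{v\}}$. A given partner $w$ receives the symbol $*$ with probability $1/(m+1)$. By (4), it belongs to $D(v,z)$ with probability at least $(m+1)^{-(\omega-1)}$. We conclude by Lemma 4 again. □

## 4 Construction of criteria with many partners

The first two constructions use hidden independent variables $\rho$, each uniform on $\{1/3,2/3\}$. Given these variables, every criterion runs $m-1$ trials, and all trials are independent. The grade is the index of the first success, or $m$ if there is none. As in the noisy-OR model [14], the probability of a failure will have a product form.

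### 4.1 Graphs of small degree

**Proposition 8** *Every graph of maximum degree at most $m-1$ is the interaction graph of a positive distribution on $m$ grades.*

**Proof.** Attach a hidden variable to each edge. Each vertex runs one trial for each incident edge $e$, which fails with probability $\rho_e$. Its remaining trials fail with probability $1/2$. The resulting distribution is positive.

Given the hidden variables, the probability of any grade is a product of functions of single hidden variables. These variables therefore remain independent under every condition. Non-adjacent vertices use disjoint sets of them, and so do not interact. If $u$ and $w$ are joined by $e$, the covariance of the events $\{u=m\}$ and $\{w=m\}$ is a positive multiple of the variance of $\rho_e$. □

### 4.2 Exponentially many partners

**Proposition 9** *For all $m,\omega\ge2$, there is a positive distribution on $m$ grades with a criterion $v$ such that $\omega(v)\le\omega$ and $v$ has $(m-1)^{\omega-1}$ pairwise non-interacting partners.*

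**Proof.** Take the complete $(m-1)$-ary tree of depth $\omega$ with root $o$, and denote the children of a node $t$ by $t1,\dots,t(m-1)$. Attach a hidden variable $\rho_t$ to every node, and a criterion $u_t$ to every node of depth at most $\omega-1$. The $j$-th trial of $u_t$ fails with probability $\rho_t\rho_{tj}$. Thus
$$P(u_t=y\,|\,\rho)=\begin{cases}(1-\rho_t\rho_{ty})\prod_{j<y}\rho_t\rho_{tj}&\text{if }y<m,\\[2pt]\prod_{j<m}\rho_t\rho_{tj}&\text{if }y=m.\end{cases}\tag{5}$$
The distribution of the criteria is positive.

Given a condition $z$, *select* the edge from $t$ to $ty$ whenever $(u_t,y)\in z$ and $y<m$. By Eq. (5), the law of the hidden variables given $z$ is proportional to a product of one-variable factors and of one factor $1-\rho_t\rho_{ty}$ for each selected edge. Every node selects at most one child. The selected edges thus partition the nodes into downward paths, some of which are single nodes, and the variables on different paths are independent given $z$.

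Suppose that neither of the nodes $s,t$ is an ancestor of the other, and that $\operatorname{dom}z$ avoids $u_s$ and $u_t$. No downward path meets both the subtree of $s$ and the subtree of $t$. Hence $u_s$ and $u_t$ are independent given $z$, and they do not interact. It follows that every clique lies along one branch and has at most $\omega$ elements. It also follows that the $(m-1)^{\omega-1}$ criteria of depth $\omega-1$ are pairwise non-interacting.

It remains to show that $v=u_o$ interacts with every other criterion $u_t$. Let $o,t_1,\dots,t_k=t$ be the path from the root to $t$. Let $z$ assign to $u_{t_i}$ the index of the child $t_{i+1}$, for $1\le i<k$.

Given $z$, the $2\times2$ table of the joint law of $(\rho_{t_1},\rho_t)$ is a product of positive diagonal matrices and of $k-1$ copies of the matrix $(1-ab)_{a,b\in\{1/3,2/3\}}$. This matrix has determinant $-1/9$, so the table is nonsingular. Since both variables are two-valued,
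$$\operatorname{Cov}\big(\rho_{t_1},\rho_t^{\,m-1}\,\big|\,z\big)\ne0.$$
The other hidden variables used by $u_o$ and $u_t$ are distinct, and each forms a path by itself. By Eq. (5), the covariance of the events $\{u_o=m\}$ and $\{u_t=m\}$ given $z$ is a positive multiple of the one above. Hence $u_t\in D(v,z)$. □

**Example (Continued)** *With three grades, statistics cannot have a third partner unless two of its partners interact. Indeed, otherwise all its witnesses are empty, and Lemma 4 applies. If we allow groups of three pairwise interacting subjects, but not of four, the tree construction gives a subject with six partners, four of which are pairwise non-interacting.*

### 4.3 Factorially many partners

In the tree, each element of a witness chooses among $m-1$ possibilities. When some profiles are impossible, the number of choices can grow with $\omega$.

**Proposition 10** *Let $m,\omega\ge3$ and $k=\lfloor(m-1)/2\rfloor$. There is a distribution on $m$ grades with a criterion $v$ such that $\omega(v)\le\omega$ and $v$ has $k^{\omega-2}(\omega-2)!$ pairwise non-interacting partners.*

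**Proof.** We use the grades $-k,\dots,k$ and put $r=\omega-2$. Let $\mathcal T$ be the set of $r\times r$ matrices with entries in $\{0,\dots,k\}$ that have exactly one nonzero entry in each row and in each column. Then $|\mathcal T|=k^rr!$.

The criteria are $v$, one criterion $w_\tau$ for each $\tau\in\mathcal T$, and the entries of an $r\times r$ matrix $(u_{ij})$. Under a reference distribution $P_0$, the criteria $v$ and $w_\tau$ are uniform on $\{-1,1\}$, and each row of the matrix is uniform on the $2kr$ vectors with exactly one nonzero entry. These signs and rows are all independent. Put
$$S_\tau=\{v,w_\tau\}\cup\{u_{ij}:\tau_{ij}\ne0\},\qquad
\varphi_\tau=v\,w_\tau\prod_{\tau_{ij}\ne0}\operatorname{sign}(u_{ij})\,\mathbf 1_{\{|u_{ij}|=\tau_{ij}\}}.$$
On the support of $P_0$, the relation $\varphi_\tau\ne0$ forces $(|u_{ij}|)=\tau$, so at most one $\varphi_\tau$ is nonzero. Each $\varphi_\tau$ has mean zero and takes values in $\{-1,0,1\}$. We may therefore let $P$ have density $1+\sum_\tau\varphi_\tau$ with respect to $P_0$.

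For a condition $z$, let $\varepsilon_\tau(z)$ be the value of $\varphi_\tau$ prescribed by $z$ if $S_\tau\subseteq\operatorname{dom}z$, and $0$ otherwise. Changing the sign of a criterion in $S_\tau\setminus\operatorname{dom}z$ preserves $P_0$ and the event $z$, and changes the sign of $\varphi_\tau$. Hence $E_{P_0}[\varphi_\tau\mathbf 1_z]=P_0(z)\,\varepsilon_\tau(z)$ in all cases. When $P_0(z)>0$, at most one $\varepsilon_\tau(z)$ is nonzero. Therefore, for every $z$,
$$P(z)=P_0(z)\Big(1+\sum_\tau\varepsilon_\tau(z)\Big)=P_0(z)\prod_\tau\big(1+\varepsilon_\tau(z)\big).$$

Thus $P(z)$ is a product of factors, each of which depends only on the restriction of $z$ to a single row or to a single set $S_\tau$. If no row and no $S_\tau$ contains two given criteria, Eq. (2) holds for them factor by factor, and they do not interact. This applies to any two of the $w_\tau$, and to any two entries of the same column.

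Besides $v$, a clique therefore contains at most one $w_\tau$ and at most one entry from each column. Its size is at most $r+2=\omega$.

Finally, given $(u_{ij})=\tau$, the criteria $v$ and $w_\tau$ are equal and uniform on $\{-1,1\}$. So every $w_\tau$ is a partner of $v$. □

### 4.4 The largest number of partners

Let $\Delta_m(\omega)$ be the supremum of $d(v)$ over all numbers of criteria, all distributions on $m$ grades and all $v$ with $\omega(v)\le\omega$. Let $\Delta_m^+(\omega)$ be the same supremum over positive distributions. Propositions 5, 7, 9 and 10 give our main result.

**Theorem 11** *For all $m,\omega\ge3$,*
$$\left\lfloor\frac{m-1}2\right\rfloor^{\omega-2}(\omega-2)!\ \le\ \Delta_m(\omega)\ \le\ (4^m\omega)^{\omega-1}$$
*and*
$$(m-1)^{\omega-1}\ \le\ \Delta_m^+(\omega)\ \le\ 2^{m-2}(\omega-1)(m+1)^{\omega-1}.$$
*In particular, $\Delta_m(\omega)=\omega!\,e^{O(\omega)}$ for every fixed $m\ge3$.*

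It follows that, on a fixed scale with at least three grades, a criterion with $d$ partners belongs to a clique of size at least $(1-o(1))\ln d/\ln\ln d$ as $d\to\infty$. The constant 1 is best possible.

For positive distributions, Propositions 7 and 9 also place the largest number of pairwise non-interacting partners between $(m-1)^{\omega-1}$ and $(m-1)(m+1)^{\omega-2}$. This number is thus asymptotic to $m^{\omega-1}$ when $\omega$ is fixed and $m\to\infty$.

Combining Propositions 5 and 8 gives the following characterization.

**Corollary 12** *Let $\mathcal G$ be a family of finite graphs whose cliques have bounded size. There is a single finite scale on which all members of $\mathcal G$ are interaction graphs if and only if their degrees are bounded.*

## 5 Estimation of the Choquet integral when cliques are small

Kojadinovic [11] points out that his method suffers from the curse of dimensionality. Suppose that all cliques have at most $\omega$ elements. Proposition 3 alone leaves of the order of $q^\omega$ Möbius coefficients that may be nonzero. By Proposition 5, only $O(q)$ of them actually are.

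A standard thresholding argument then gives a logarithmic sample size, as in the learning of Markov fields of bounded degree [2]. Here the bound on the degrees need not be assumed. Recall from [3] that the Choquet integral of a profile $x$ is
$$C^\nu_x=\frac1{h(N)}\sum_{\emptyset\ne S\subseteq N}a^h(S)\min_{c_i\in S}x_i.\tag{6}$$

**Proposition 13** *Fix $m,\omega\ge2$ and $\eta,\varepsilon\in(0,1)$. There are a constant $M$ and an estimator $\tilde C$ with the following property. Let $q\ge2$ and $\delta\in(0,1)$. Suppose that every clique has at most $\omega$ elements and that $h(N)\ge\eta q$. Then, from $n\ge M\ln(q/\delta)$ independent profiles,*
$$\max_{x\in X^N}|\tilde C_x-C^\nu_x|\le\varepsilon$$
*with probability at least $1-\delta$. The estimator does not require the interaction graph to be known.*

**Proof.** Each criterion lies in at most $B=(\Delta_m(\omega)+1)^{\omega-1}$ cliques. By Proposition 3, at most $Bq$ coefficients $a^h(S)$ are nonzero. Put $\gamma=\eta\varepsilon/(4Bm)$.

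For $1\le|S|\le\omega$, let $\hat a(S)$ be the Möbius coefficient computed from the empirical distribution. By uniform continuity of the entropy, there is $\theta>0$, depending only on $m$, $\omega$ and $\gamma$, with the following property. If every condition of size at most $\omega$ has an empirical frequency within $\theta$ of its probability, then $|\hat a(S)-a^h(S)|\le\gamma$ for all these $S$. By Hoeffding's inequality, this event fails with probability at most $2(mq)^\omega e^{-2n\theta^2}$, which is at most $\delta$ for a suitable $M$. Assume that it holds.

Put $\tilde a(S)=\hat a(S)$ if $1\le|S|\le\omega$ and $|\hat a(S)|>\gamma$, and $\tilde a(S)=0$ otherwise. Zero coefficients are then estimated exactly, and the others to within $2\gamma$. Hence
$$\sum_S|\tilde a(S)-a^h(S)|\le2\gamma Bq=\frac{\eta\varepsilon q}{2m},\qquad\text{and so}\qquad\sum_S\tilde a(S)\ge\frac{\eta q}2.$$
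Define $\tilde C_x$ by substituting $\tilde a$ for $a^h$ and $\sum_S\tilde a(S)$ for $h(N)$ in Eq. (6). Since $\sum_{S\ne\emptyset}a^h(S)\big(\min_{c_i\in S}x_i-C^\nu_x\big)=0$, we have
$$\tilde C_x-C^\nu_x=\frac{\sum_{S\ne\emptyset}\big(\tilde a(S)-a^h(S)\big)\big(\min_{c_i\in S}x_i-C^\nu_x\big)}{\sum_S\tilde a(S)}.$$
Both $\min_{c_i\in S}x_i$ and $C^\nu_x$ lie in $[1,m]$, so the right-hand side is at most $\varepsilon$ in absolute value. □

## 6 Conclusion

The number of grades restricts the patterns of interaction that an entropy-based fuzzy measure can display. On a fixed scale, a criterion with many partners must belong to a large group of pairwise interacting criteria. With at least three grades, the largest possible number of partners is factorial in the size of that group, and exponential when all profiles are possible.

Two constants remain undetermined. We do not know whether $\Delta_m(\omega)^{1/\omega}/\omega$ converges as $\omega\to\infty$, and our bounds on it are linear in $m$ from below and exponential in $m$ from above. For positive distributions, we do not know whether the growth rate $m-1$ of the tree construction is optimal.

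Finally, our results concern indices that vanish exactly, and the constant in Proposition 13 grows quickly with $\omega$. For use on real data, one would need a version in which small indices are treated as zero.

## References

[1] P. Amireddy, S. Srinivasan, and M. Sudan. Low-degree testing over grids. In *Proceedings of APPROX/RANDOM*, 2023.

[2] G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42:563–578, 2013.

[3] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17:263–283, 1989.

[4] A.P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41:1–31, 1979.

[5] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik. Total positivity in Markov structures. *Annals of Statistics*, 45:1152–1184, 2017.

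[6] Z. Füredi and R. Stanley. Sets of vectors with many orthogonal pairs. *Graphs and Combinatorics*, 8:391–394, 1992.

[7] D. Geiger and D. Heckerman. Separable and transitive graphoids. In *Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. arXiv:1304.1145.

[8] D. Geiger and D. Heckerman. Dependence and relevance: a probabilistic view. 1993. arXiv:1611.02126.

[9] M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92:167–189, 1997.

[10] G.R. Grimmett. A theorem about random fields. *Bulletin of the London Mathematical Society*, 5:81–84, 1973.

[11] I. Kojadinovic. Estimation of the weights of interacting criteria from the set of profiles by means of information-theoretic functionals. *European Journal of Operational Research*, 155:741–751, 2004.

[12] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

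[13] T. Murofushi and S. Soneda. Techniques for reading fuzzy measures (III): interaction index. In *9th Fuzzy System Symposium*, pages 693–696, Sapporo, Japan, 1993.

[14] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, 1988.
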